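\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Gap}{\mathrm{Gap}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{When Local Optima Are Global: Confounding, Alignment,\\ and a Sharp Regularization Threshold}
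\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a hidden confounder shifts between training and deployment, a linear predictor can be protected by restricting it to a subspace on which the covariates are stable. Dharmakeerthi, Hur, and Liang learn such a subspace by non-convex optimization on the Stiefel manifold. They prove that a stationary point aligns with the invariant subspace, provided it is already bounded away from the confounded directions and a ridge penalty is present. We prove alignment for every local minimum, with neither proviso and for every subspace dimension. All principal angles but one vanish exactly, and the last is $O(\eta^{-1/3})$ in the stability parameter $\eta$, a rate that is attained. When the dimension is at most that of the invariant subspace, we show more: above an explicit value of $\eta$, every local minimum is global and yields the same predictor. This threshold is sharp, including its leading constant, as the condition number grows. We also bound the alignment of every local minimum of the sample objective, show that the plug-in method cannot in general beat the rate $n^{-1/4}$, and give a modification with rate $n^{-1/2}$ that allows indefinite shifts.
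\end{abstract}

\section{Introduction}
A model fitted in one environment is often used in another, where no labels have been collected. If an unobserved variable drives both the covariates and the response, a change in its distribution changes the best predictor. A common remedy is to predict from a representation whose distribution looks the same in both environments \cite{ben2010,dip,ganin}. The representation is usually found by local search on a non-convex objective, so a useful guarantee has to cover whichever local optimum the search returns.

Dharmakeerthi, Hur, and Liang \cite{DHL} gave a guarantee of this kind in a linear structural causal model. Their method selects a subspace by penalizing the source risk with the shift in second moments on that subspace. Their analysis leaves two questions open.

\paragraph{Alignment} Does every local optimum avoid the confounded directions? The main theorem of \cite{DHL} treats stationary points in an admissible set, on which the angle to these directions is bounded below by assumption. Its bound diverges as the admissible set grows, and also as the ridge penalty vanishes.

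\paragraph{Optimality} Does an aligned local optimum predict well? A subspace can be perfectly stable and carry no signal. Alignment alone does not compare a local optimum with the global one, or with the best invariant predictor.

\paragraph{This Paper} We answer both questions for the objective of \cite{DHL}. Second-order optimality forces the learned subspace to agree with the invariant one in all but one direction. The remaining problem concerns a single vector, and it has a convex relaxation that becomes exact at an explicit level of regularization.

\subsection{The Structural Model and the Objective}

\begin{definition}[Model of \cite{DHL}]
\label{def:model}
Let $E\in\R^r$, $Z\in\R^k$, $U\in\R$, $W\in\R^d$ be independent, unobserved, and square integrable. The observed variables are
\[
X=\Theta Z+\Delta E+W,\qquad Y=\langle\beta^\star,X\rangle+\langle\gamma,E\rangle+U .
\]
Only the law of the confounder $E$ depends on the environment $\cE\in\{\cS,\cT\}$, source or target. The learner sees $(X,Y)$ in the source and $X$ in the target.
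\end{definition}

Write $R_\cE(\beta)=\E_\cE[(Y-\langle X,\beta\rangle)^2]$, $\Sigma_\cE=\E_\cE[XX^\top]$, and $\Lambda_\cE=\E_\cE[EE^\top]$. For a ridge parameter $\upsilon\ge0$, put
\[
A=\Sigma_\cS+\upsilon I,\qquad b=\E_\cS[XY],\qquad D=\Sigma_\cT-\Sigma_\cS,\qquad f(\beta)=\tfrac12\beta^\top A\beta-b^\top\beta .
\]
Thus $f(\beta)$ equals $\frac12(R_\cS(\beta)+\upsilon\|\beta\|^2)$ up to a constant. Up to the same constant, the objective of \cite{DHL} with stability parameter $\eta>0$ is
\begin{equation}
\label{eq:obj}
\Phi(V)=f(\beta_V)+\tfrac{\eta}{4}\|V^\top DV\|_\F^2,\qquad \beta_V=V(V^\top AV)^{-1}V^\top b .
\end{equation}
It is minimized over $\St(d,\ell)=\{V\in\R^{d\times\ell}:V^\top V=I_\ell\}$, where $1\le\ell<d$. We call $V$ a \emph{first-order point} if the Riemannian gradient of $\Phi$ vanishes at $V$, and a \emph{second-order point} if the Riemannian Hessian is also positive semidefinite. Every local minimizer is a second-order point.

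\subsection{A Motivating Example}
\label{sec:motivating}
First-order information cannot settle either question. Take $d=2$, $\ell=1$, $A=\diag(\kappa,1)$ with $\kappa\ge1$, $b=\rho e_2$, and $D=m\,e_2e_2^\top$. Along $V=(\sin t,\cos t)^\top$,
\[
\Phi(V)=-\frac{\rho^2}{2(1+\kappa\tan^2t)}+\frac{\eta m^2}{4}\cos^4t=\Phi(e_2)+\frac{\kappa\rho^2-\eta m^2}{2}\,t^2+O(t^4).
\]
The fully confounded direction $e_2$ is a first-order point for every $\eta$, and it is a strict local minimizer when $\eta m^2<\kappa\rho^2$.

Next take $d=3$, $\ell=1$, $A=I$, $b=e_1$, and $D=e_3e_3^\top$. Now $V=e_2$ is a perfectly aligned first-order point. Its predictor is zero, although the best source predictor $e_1$ is itself invariant. Both bad points have negative curvature once $\eta$ is large, and we will exploit such curvature in general.

\paragraph{Notations}
For $S\succeq0$, let $\|x\|_S^2=x^\top Sx$, and let $S^+$ be the pseudoinverse. The extreme eigenvalues of $A$ are $\lambda\le L$, and $\kappa=L/\lambda$. The \emph{invariant subspace} is $N=\ker D$, with dimension $p$ and orthogonal projector $\Pi$. The smallest modulus of a nonzero eigenvalue of $D$ is $m$. The best invariant predictor and its residual are $\beta_0=\argmin_{\beta\in N}f(\beta)$ and $g_0=b-A\beta_0\in N^\perp$. Set
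\[
\rho=\|b\|_{A^{-1}},\qquad \rho_0=\|\beta_0\|_A,\qquad \rho_1=\|g_0\|_{A^{-1}} .
\]
Then $\rho^2=\rho_0^2+\rho_1^2\le\E_\cS[Y^2]$ splits the signal into the part available in $N$ and the remainder. The column space of $V$ is $\cV$, with projector $P=VV^\top$. The largest of the $\min(\ell,p)$ principal angles between $\cV$ and $N$ is $\theta(V)$. Its sine is $\|(I-\Pi)P\|_\op$ if $\ell\le p$, and $\|(I-P)\Pi\|_\op$ if $\ell\ge p$.

\subsection{Organization and Contribution}
Under the assumptions recalled in Section~\ref{sec:structure}, the main theorem of \cite[Section 4.1]{DHL} says that a first-order point with $\|V^\top\Delta\|_\op^2\le1-\delta$ satisfies
\begin{equation}
\label{eq:DHL}
\|V^\top\Delta\|_\op^6\le\frac{\lambda_{\max}(\Sigma_\cS)\,\|\Sigma_\cS^{-1/2}b\|^4}{4\,\delta\,\upsilon\,\eta^2m^4}.
\end{equation}
Its hypothesis can hold only if $\ell\le p$, and then $\|V^\top\Delta\|_\op=\sin\theta(V)$.

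Section~\ref{sec:structure} shows that a second-order point has at most one nonzero principal angle with $N$, for every $\eta>0$. Section~\ref{sec:method} gives a certificate of global optimality and checks that gradient descent reaches second-order points.

The main results are in Section~\ref{sec:theory}. Theorem~\ref{thm:align} strengthens \eqref{eq:DHL} and shows that, for all $\ell$, all $\eta>0$, and all $\upsilon\ge0$, \emph{every} second-order point obeys
\[
\sin^3\theta(V)\le\frac{3\kappa\rho^2}{\eta m^2}.
\]
Theorem~\ref{thm:global} shows that, if $\ell\le p$ and $\rho_0>0$, every second-order point is a \emph{global} minimizer once $\eta$ passes an explicit threshold. For fixed $\rho_0,\rho_1,m>0$ and $\kappa\to\infty$, the threshold is
\[
(1+o(1))\,\frac{\kappa^3\rho_1^4}{m^2\rho_0^2}.
\]
Theorem~\ref{thm:risk} compares the target risk with that of $\beta_0$, and Theorem~\ref{thm:sample} treats all second-order points of the sample objective.

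Section~\ref{sec:examples} gives lower bounds that match the threshold and the sample rate. Related work is reviewed in Appendix~\ref{app:lit}, the assumptions are discussed in Appendix~\ref{app:disc}, and the proofs are in Appendix~\ref{app:proofs}.

\section{Structural Properties of Local Optima}
\label{sec:structure}
The results of this section hold at every level of regularization.

\subsection{Exact Invariance in All Directions but One}
We use the setting of \cite{DHL}, leaving aside the trivial case $b=0$.

\begin{assumption}
\label{asmp:base}
The variables $Z,U,W$ are centered, $\E[WW^\top]=\tau^2I$ with $\tau>0$, $\Delta^\top\Delta=I_r$, and $b\neq0$.
\end{assumption}

\begin{assumption}[Definite Shift]
\label{asmp:shift}
We have $1\le r<d$ and $\Lambda_\cT-\Lambda_\cS\succ0$.
\end{assumption}

These give $\lambda\ge\tau^2+\upsilon$ and $D=\Delta(\Lambda_\cT-\Lambda_\cS)\Delta^\top$. Hence $N=\ker\Delta^\top$, $p=d-r$, and $m=\lambda_{\min}(\Delta^\top D\Delta)$. Both assumptions are in force unless we say otherwise. Statements about $\Phi$ alone use only that $A\succ0$, $b\ne0$, $D\succeq0$, and $0<p<d$. We call such a triple $(A,b,D)$ an \emph{instance}.

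\begin{proposition}[One Free Angle]
\label{prop:structure}
Every second-order point satisfies $\dim(\cV\cap N)\ge\min(\ell,p)-1$. If $\ell\le p$, then $\beta_V\neq0$ and $\cV\cap\beta_V^\perp\subset N$.
\end{proposition}

In words, when $\ell\le p$, the representation leaves the invariant subspace only along the direction that it uses for prediction.

\subsection{Reduction to a Single Vector}
For $\beta\ne0$, define
\[
q(\beta)=\frac{\beta^\top D\beta}{\|\beta\|^2},\qquad \psi(\beta)=f(\beta)+\frac\eta4\,q(\beta)^2 .
\]

\begin{proposition}[Reduction]
\label{prop:reduction}
Let $\ell\le p$. Then $\min\Phi=\min\psi$. Every second-order point satisfies $\Phi(V)=\psi(\beta_V)$ and $\nabla\psi(\beta_V)=0$. Conversely, every local minimizer $\beta$ of $\psi$ equals $\beta_V$ for a local minimizer $V$ of $\Phi$ with $\Phi(V)=\psi(\beta)$.
\end{proposition}

\begin{remark}
The function $\psi$ does not involve $\ell$. At the population level, all dimensions $\ell=1,\dots,p$ therefore give the same optimal value and the same optimal predictors.
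\end{remark}

\section{Methodology: Local Search with a Convex Certificate}
\label{sec:method}

\subsection{A Convex Surrogate}
The non-convexity of $\psi$ comes from the denominator of $q$. We replace that denominator by a free variable and charge for the slack:
\begin{equation}
\label{eq:convex}
\Psi(x,t)=f(x)+\frac\lambda2\big(t-\|x\|^2\big)+\frac\eta4\Big(\frac{x^\top Dx}{t}\Big)^2,\qquad t\ge\|x\|^2,\quad t>0 .
\end{equation}
Note that $\Psi(x,\|x\|^2)=\psi(x)$.

\begin{proposition}[Certificate]
\label{prop:cert}
The function $\Psi$ is convex. Suppose $\nabla\psi(\beta)=0$, and let $\nu=\eta\,q(\beta)^2/\|\beta\|^2$. Then, for every feasible $(x,t)$,
\[
\Psi(x,t)\ge\psi(\beta)+\frac{\lambda-\nu}{2}\Big(\|x-\beta\|^2+t-\|x\|^2\Big).
\]
In particular, if $\nu<\lambda$, then $\beta$ is the unique minimizer of $\psi$, and $(\beta,\|\beta\|^2)$ is the unique minimizer of $\Psi$.
\end{proposition}

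At a second-order point with $\ell\le p$, the condition reads $\eta\|V^\top DV\|_\F^2<\lambda\|\beta_V\|^2$. It can be checked on the output of any optimizer.

\subsection{Gradient Descent on the Stiefel Manifold}
Consider the descent method of \cite{DHL} with a constant step $t$:
\begin{equation}
\label{eq:gd}
V_{j+1}=(V_j-tG_j)(I_\ell+t^2G_j^\top G_j)^{-1/2},\qquad G_j=\grad\Phi(V_j).
\end{equation}
The next statement is an application of \cite{lee,SU}. It explains why second-order points are the relevant class, even for a first-order method.

\begin{proposition}[Convergence]
\label{prop:gd}
There is $t_0>0$, depending on $\Phi$, such that for each $t\in(0,t_0)$ and almost every $V_0$, the iterates \eqref{eq:gd} converge to a second-order point.
\end{proposition}

\section{Theory: Alignment, Global Optimality, and Risk}
\label{sec:theory}

\subsection{Alignment of Every Local Optimum}

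\begin{theorem}[Unconditional Alignment]
\label{thm:align}
Let $1\le\ell<d$, $\eta>0$, and $\upsilon\ge0$.
\begin{enumerate}
\item[(i)] Every first-order point satisfies $\displaystyle\sin^3\theta(V)\cos\theta(V)\le\frac{\sqrt\kappa\,\rho^2}{2\eta m^2}$.
\item[(ii)] Every second-order point has at most one nonzero principal angle with $N$, and
\begin{equation}
\label{eq:sigma}
\sin\theta(V)\le\sigma:=\Big(\frac{3\kappa\rho^2}{\eta m^2}\Big)^{1/3}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) implies \eqref{eq:DHL}. Indeed, on the admissible set it gives $\sin^6\theta\le\kappa\rho^4/(4\delta\eta^2m^4)$, and with $L_0=\lambda_{\max}(\Sigma_\cS)$ we have $\kappa\le(L_0+\upsilon)/\upsilon$ and $\rho^2\le\frac{L_0}{L_0+\upsilon}\|\Sigma_\cS^{-1/2}b\|^2$. Since also $\kappa\le L_0/\tau^2$, our bounds stay finite at $\upsilon=0$. Part (ii) removes the admissible set. For $\ell>p$, where that set is empty, it says that $\cV$ nearly contains $N$. By Section~\ref{sec:motivating}, part (ii) fails for first-order points, and the constant $3$ cannot be replaced by any number below $1$.
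\end{remark}

\subsection{Absence of Spurious Local Optima}
With enough regularization, the certificate of Proposition~\ref{prop:cert} holds at all second-order points at once.

\begin{theorem}[Global Optimality]
\label{thm:global}
Let $\ell\le p$ and $\rho_0>0$. Suppose that, for some $\zeta\in(0,\frac14]$,
\begin{equation}
\label{eq:threshold}
\eta m^2\ge\max\Big\{\Big(\frac{1+\zeta}{1-\zeta}\Big)^2\frac{\kappa^3\rho_1^4}{\rho_0^2},\ \ \zeta^{-3/2}\kappa^2\rho^2\Big\}.
\end{equation}
Then every second-order point is a global minimizer of $\Phi$. All of them have the same predictor $\beta_V$, which is the $x$-component of the unique minimizer of the convex function \eqref{eq:convex}.
\end{theorem}

\begin{remark}
Taking $\zeta=\frac14$, it suffices that $\eta m^2\ge\max\{3\kappa^3\rho_1^4/\rho_0^2,\ 8\kappa^2\rho^2\}$. By Proposition~\ref{prop:gd}, gradient descent with a small step then finds a global minimizer from almost every start. The threshold involves neither the dimensions nor $\|D\|_\op$. The hypothesis $\rho_0>0$ says that some invariant direction carries signal. Proposition~\ref{prop:lower} shows that the first term in \eqref{eq:threshold} is needed.
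\end{remark}

\subsection{Stability and Target Risk}
Let $\Gap(\beta)=R_\cT(\beta)-R_\cS(\beta)$ and $\beta^\dagger=\beta^\star+\Delta\gamma$. By \cite[Section 3.1]{DHL},
\begin{equation}
\label{eq:gap}
\Gap(\beta)=\|\beta-\beta^\dagger\|_D^2 .
\end{equation}
All invariant predictors have the same gap $\Gap(\beta_0)=\|\beta^\dagger\|_D^2$, the oracle term of \cite{DHL}.

\begin{theorem}[Comparison with the Best Invariant Predictor]
\label{thm:risk}
Let $\ell\le p$, and let $\sigma$ be as in \eqref{eq:sigma}. For every $\eta>0$, every second-order point satisfies $\|\beta_V-\beta_0\|_A\le\sqrt{2\kappa}\,\rho\sigma$ and
\[
\Big|\sqrt{\Gap(\beta_V)}-\sqrt{\Gap(\beta_0)}\Big|\le\rho\sigma\sqrt{\frac m\lambda},\qquad
\Big|\sqrt{R_\cT(\beta_V)}-\sqrt{R_\cT(\beta_0)}\Big|\le\rho\sigma\sqrt{2\kappa+\frac m\lambda}.
\]
Suppose also that $\rho_0,\rho_1>0$, and let $\Gamma=g_0^\top D^+g_0$. As $\eta\to\infty$, along any choice of second-order points,
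\[
\eta^{1/3}\sin\theta(V)\to\Big(\frac{\|\beta_0\|}{\Gamma}\Big)^{1/3}\|D^+g_0\|>0,\qquad
\eta^{1/3}\big(\Gap(\beta_V)-\Gap(\beta_0)\big)\to-2\Big(\frac{\|\beta_0\|^4}{\Gamma}\Big)^{1/3}\langle g_0,\beta^\dagger\rangle .
\]
\end{theorem}

\begin{remark}
Young's inequality gives $\Gap(\beta_V)\le(1+\xi)\Gap(\beta_0)+(1+\xi^{-1})m\rho^2\sigma^2/\lambda$ for all $\xi>0$. This is the $\eta^{-2/3}$ stability bound of \cite[Section 4.2]{DHL}, now for all local minima, with no dependence on $\delta$ or $\|D\|_\op$ and no need for a ridge. The zero predictor already attains the oracle gap, so the bound on $R_\cT$ says more: even with $\ell=1$, a local optimum competes with $\beta_0$, which is fitted on all of $N$. The first limit shows that the exponent $1/3$ in Theorem~\ref{thm:align} is exact whenever $\ell\le p$ and $\rho_0,\rho_1>0$.
\end{remark}

\subsection{Finite-Sample Analysis}
Given $n$ independent observations from each environment, let $\widehat A,\widehat b,\widehat D$ be the empirical versions of $A,b,D$, and define $\widehat\kappa,\widehat\rho$ from $\widehat A,\widehat b$. The plug-in objective is \eqref{eq:obj} built from $(\widehat A,\widehat b,\widehat D)$. For a level $\omega\ge0$, let $\widetilde D$ be obtained from $\widehat D$ by replacing each eigenvalue $x$ with $|x|\mathbf 1\{|x|>\omega\}$. The angle $\theta(V)$ is still measured against the population subspace $N$.

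\begin{theorem}[Alignment from Samples]
\label{thm:sample}
Suppose $\widehat A\succ0$ and $\|\widehat D-D\|_\op\le\epsilon$. Let $1\le\ell<d$ and $\eta>0$ be arbitrary.
\begin{enumerate}
\item[(i)] Every second-order point of the plug-in objective satisfies
\[
\sin\theta(V)\le\Big(\frac{3\widehat\kappa\widehat\rho^{\,2}}{\eta m^2}\Big)^{1/3}+\sqrt{\frac{3\epsilon}{m}} .
\]
\item[(ii)] Replace Assumption~\ref{asmp:shift} by $0<p<d$, so that $D$ may be indefinite. If $\epsilon\le\omega<m-\epsilon$, every second-order point of the objective built from $(\widehat A,\widehat b,\widetilde D)$ satisfies
\[
\sin\theta(V)\le\Big(\frac{12\widehat\kappa\widehat\rho^{\,2}}{\eta m^2}\Big)^{1/3}+\frac{2\epsilon}{m} .
\]
\end{enumerate}
Suppose $\|X\|,|Y|\le M$ in both environments, let $\delta\in(0,1)$, and put $\epsilon_n=6M^2\sqrt{\log(4d/\delta)/n}$. If $n\ge\log(4d/\delta)$ and $\epsilon_n\le\lambda$, then with probability at least $1-\delta$ we have $\widehat A\succ0$, $\|\widehat D-D\|_\op\le\epsilon_n$, and $\widehat\kappa\widehat\rho^{\,2}\le3\kappa M^2$.
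\end{theorem}

\begin{remark}
The sample result in \cite[Section 4.3]{DHL} bounds the objective value of a global minimizer, and its bound grows linearly in $\eta$. Theorem~\ref{thm:sample} covers all local minimizers and all $\eta$ on one event, so $\eta$ may depend on the data. For large $\eta$, the rates are $n^{-1/4}$ in (i) and $n^{-1/2}$ in (ii). In (ii), the triple $(\widehat A,\widehat b,\widetilde D)$ is an instance whenever $\widehat b\ne0$. Theorem~\ref{thm:global} therefore applies to it, with a threshold computable from the sample.
\end{remark}

\section{Examples: Sharpness of the Guarantees}
\label{sec:examples}

\subsection{Spurious Optima below the Threshold}
Local optima are aligned once $\eta m^2$ is large compared with $\kappa\rho^2$. They can remain suboptimal up to order $\kappa^3$.

\begin{proposition}[Sharp Threshold]
\label{prop:lower}
Fix $\rho_0,\rho_1,m>0$ and dimensions with $2\le p<d$ and $\ell\le p$. Let $\eta_c(\kappa)$ be the supremum of those $\eta$ for which some instance with these parameters and condition number $\kappa$ has a local minimizer that is not global. Then
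\[
\eta_c(\kappa)=(1+o(1))\,\frac{\kappa^3\rho_1^4}{m^2\rho_0^2}\qquad\text{as }\kappa\to\infty .
\]
For every $\upsilon\ge0$, the instances giving the lower bound can be realized in Definition~\ref{def:model}.
\end{proposition}

\subsection{A Statistical Barrier for the Plug-In Objective}
Sampling noise can make $\widehat D$ negative, of order $n^{-1/2}$, along an invariant direction. The penalty then favors tilting that direction by about $n^{-1/4}$, so that the true shift cancels the noise. No choice of $\eta$ avoids this loss.

\begin{proposition}[Slow Rate]
\label{prop:slow}
Fix a model with $\rho_0,\rho_1>0$ in which $X$ has finite fourth moments in both environments and $\mathrm{Var}(\langle z,X\rangle^2)>0$ for some unit $z\in N$. Let $\ell=p$. There is $c_0>0$ such that, for all large $n$, the following holds with probability at least $1/3$: for every $\eta>0$, every second-order point of the plug-in objective has $\sin\theta(V)>c_0n^{-1/4}$.
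\end{proposition}

\section{Conclusion}
Every local minimum of the objective of \cite{DHL} aligns with the invariant subspace as the stability penalty grows. Past a sharp threshold, every local minimum is global and its predictor solves a convex program. With samples, a simple spectral modification of the shift matrix improves the rate from $n^{-1/4}$ to $n^{-1/2}$.

Some questions remain. We prove global optimality only for $\ell\le p$ and $\rho_0>0$, whereas alignment needs neither condition. The threshold is sharp in the worst case as $\kappa\to\infty$, and a given instance may need much less regularization. We also give no bound on the number of iterations of gradient descent.

\newpage
\begin{center}
\textbf{\LARGE Supplementary Material}
\end{center}
\appendix

\section{Related Literature}
\label{app:lit}
The closest work is \cite{DHL}. The model, the objective, its gradient, the descent method, and the identity \eqref{eq:gap} come from that paper, as does the exponent $1/3$ as an upper bound on the admissible set. We know of no later result that removes the admissibility condition or establishes global optimality for this objective.

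Matching distributions after a linear projection is the idea behind domain invariant projection \cite{dip}. Chen and B\"uhlmann \cite{CB} determine when such estimators help in linear causal models. Ha and Chen \cite{HC} study confounded shifts with a semidefinite, low-rank covariance difference. They use unlabeled data to locate the shifted subspace and prove minimax rates for fine-tuning with a few target labels. Garc\'ia Meixide and R\'ios Insua \cite{GR} also treat adaptation under hidden confounding. These works analyze the statistical behavior of other estimators, whereas our subject is the set of all local optima of \eqref{eq:obj}. Stationary subspace analysis \cite{ssa,SPP} looks for projections with constant moments in the absence of a response. Reading a stable subspace off a spectrum is familiar from that literature, and the perturbation step in Theorem~\ref{thm:sample}(ii) is the argument of Davis and Kahan \cite{DK}.

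In optimization, proving that all second-order points are global is a well-established program \cite{GLM,BVB}. We follow \cite{BVB} in combining a dimension count with a certificate from a convex relaxation. Moving the smallest eigenvalue of a quadratic into a norm constraint, as in \eqref{eq:convex}, is borrowed from work on hidden convexity and the trust-region subproblem \cite{BT,HK}. Liang and Zhai \cite{LZ} show that the landscape of an eigenspace problem on the Grassmannian persists under small regularization. Our regime is the opposite one, in which a large quartic penalty dominates and has degenerate minimizers.

\section{Discussion}
\label{app:disc}

\subsection{The Form of the Shift Assumption}
The shift assumption is printed in \cite{DHL} as $D\succ0$. Since $D$ has rank at most $r$, a literal reading forces $r=d$ and leaves no invariant subspace. The proofs there use $\Lambda_\cT-\Lambda_\cS\succ0$, which is Assumption~\ref{asmp:shift}. As $\Phi$ is unchanged by $D\mapsto-D$, our landscape results also hold when $\Lambda_\cT-\Lambda_\cS\prec0$.

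\subsection{Indefinite Shifts}
The original penalty does need a sign condition. Let $A=I_3$, $b=(1,1,1)^\top$, $D=\diag(0,1,-1)$, and $\ell=1$. Then $V=b/\sqrt3$ minimizes both terms of \eqref{eq:obj} for every $\eta$, yet $\sin^2\theta(V)=2/3$. Taking absolute values of the eigenvalues in $\widetilde D$ prevents this cancellation.

\section{Technical Proofs}
\label{app:proofs}
For a given $V$, write $\beta=\beta_V$, $g=b-A\beta$, $s=\sin\theta(V)$, and $c=\cos\theta(V)$. Since $\beta$ minimizes $f$ on $\cV$, we have $Pg=0$. Expanding $b=A\beta+g$ gives
\begin{equation}
\label{eq:pyth}
\|\beta\|_A^2+\|g\|_{A^{-1}}^2=\rho^2,\qquad\text{and hence}\qquad L\|\beta\|^2\le\kappa\rho^2,\quad \|\beta\|\|g\|\le\tfrac12\sqrt\kappa\,\rho^2 .
\end{equation}

\subsection{Proofs in Section~\ref{sec:structure}}

\begin{lemma}[Plane Rotations]
\label{lem:rot}
Let $A\succ0$, let $b$ be arbitrary, and let $D$ be any symmetric matrix. For unit vectors $v\in\cV$ and $w\perp\cV$, put $Q=P-vv^\top$, $q=v^\top Dv$, $u=QDv$, and
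\[
J_1=q\,v^\top Dw+u^\top QDw,\qquad J_2=2(v^\top Dw)^2+q\,w^\top Dw-q^2+\|QDw\|^2-\|u\|^2 .
\]
At a first-order point,
\begin{equation}
\label{eq:first}
g\beta^\top=\eta(I-P)DPDP,\qquad \eta|J_1|\le\|\beta\|\|g\| .
\end{equation}
At a second-order point, in addition,
\begin{equation}
\label{eq:second}
\eta J_2\ge-L(v^\top\beta)^2\ge-\kappa\rho^2 .
\end{equation}
\end{lemma}

\begin{proof}
By the envelope theorem, the Euclidean gradient of $\Phi$ is $-g\beta^\top V+\eta DPDV$. Every matrix with columns in $\cV^\perp$ is tangent to $\St(d,\ell)$ at $V$. So at a first-order point, $I-P$ annihilates this gradient. Multiplying on the right by $V^\top$ gives the identity in \eqref{eq:first}. Since $J_1=w^\top DPDv$, we get $\eta J_1=(w^\top g)(v^\top\beta)$.

Let $O_t$ be the rotation in the plane of $v,w$ that sends $v$ to $v_t=v\cos t+w\sin t$. Then
\[
\Phi(O_tV)\le f(O_t\beta)+\eta\Big(\tfrac14(v_t^\top Dv_t)^2+\tfrac12\|QDv_t\|^2+\tfrac14\|QDQ\|_\F^2\Big),
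\]
with equality at $t=0$. At a second-order point, the left side has nonnegative second derivative at $0$, and therefore so does the right side. Using $g^\top v=0$, that derivative is $(v^\top\beta)^2w^\top Aw+\eta J_2$. Together with \eqref{eq:pyth}, this proves \eqref{eq:second}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:structure}]
Since $D\succeq0$, a vector $v$ lies in $N$ exactly when $v^\top Dv=0$.

Suppose first that some unit $z\in N$ is orthogonal to $\cV$. For a unit $v\in\cV\cap\beta^\perp$, apply \eqref{eq:second} with $w=z$. It gives $0\le J_2=-q^2-\|u\|^2$, so $v\in N$. Thus $\cV\cap\beta^\perp\subset N\cap z^\perp$. This also forces $\ell\le p$, and gives $\dim(\cV\cap N)\ge\ell-1$.

Otherwise, $P$ is injective on $N$, and $\ell\ge p$. Let $B=PDP$. Transposing \eqref{eq:first} and applying it to $z\in N$ gives
\[
\eta B^2z=-(g^\top z)\,\beta .
\]
For $z\in N\cap g^\perp$, we obtain $Bz=0$ and hence $Pz\in N$. So $\dim(\cV\cap N)\ge p-1$. If $\ell=p$, then $PN=\cV$, and the display shows that the range of $B^2$ lies in the span of $\beta$. As $B$ is symmetric, it vanishes on $\beta^\perp$. Hence $\cV\cap\beta^\perp\subset N$ again.

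Finally, suppose $\ell\le p$ and $\beta=0$. Then $\cV\subset N$, $Pb=0$, and $\Phi(V)=0$. Rotate any unit $v\in\cV$ toward $w=b/\|b\|$. The penalty is $O(t^4)$, and minimizing $f$ along $v_t$ gives $\Phi(O_tV)\le-\|b\|^2\sin^2t/(2L)+O(t^4)$. This contradicts second-order stationarity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
For any $\beta\ne0$, put $g=b-A\beta$, $q=q(\beta)$, $\mu=\eta q/\|\beta\|^2$, and $\nu=\mu q$. The equation $\nabla\psi(\beta)=0$ reads
\begin{equation}
\label{eq:stat}
g=\mu D\beta-\nu\beta .
\end{equation}
At a second-order point, let $v=\beta/\|\beta\|$. Proposition~\ref{prop:structure} gives $DP=Dvv^\top$ and $PDP=q\,vv^\top$. Hence $\Phi(V)=\psi(\beta)$, and applying \eqref{eq:first} to $\beta$ gives \eqref{eq:stat}.

Now take any $\beta\neq0$. Choose $V$ with first column $\beta/\|\beta\|$ and the other columns in $N\cap\beta^\perp$, which has dimension at least $\ell-1$. Then $\Phi(V)\le\psi(\beta)$. A global minimizer of $\Phi$ exists by compactness and is a second-order point, so $\min\Phi=\min\psi$.

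If $\beta$ is a local minimizer of $\psi$, then \eqref{eq:stat} shows that $g$ is orthogonal to every column of this $V$. So $\beta_V=\beta$ and $\Phi(V)=\psi(\beta)$. For $V'$ near $V$, the vector $\beta_{V'}$ is near $\beta$, and $\|V'^\top DV'\|_\F\ge q(\beta_{V'})$. Thus $\Phi(V')\ge\psi(\beta_{V'})\ge\Phi(V)$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:method}}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
The function $f(x)-\frac\lambda2\|x\|^2$ is convex. The function $x^\top Dx/t$ is nonnegative and jointly convex for $t>0$, so its square is convex. Hence $\Psi$ is convex on its convex domain.

Let $e=x-\beta$. The tangent plane of the last term of $\Psi$ at $(\beta,\|\beta\|^2)$ gives
\[
\frac\eta4\Big(\frac{x^\top Dx}{t}\Big)^2\ge\frac\eta4q(\beta)^2+\mu\,\beta^\top De-\frac\nu2\Big(t-\|x\|^2+2\beta^\top e+\|e\|^2\Big).
\]
Also $f(x)\ge f(\beta)-g^\top e+\frac\lambda2\|e\|^2$. Add these two inequalities and the term $\frac\lambda2(t-\|x\|^2)$. The terms linear in $e$ cancel by \eqref{eq:stat}, which leaves the claim.
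\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gd}]
We use two published results.
\begin{enumerate}
\item[(a)] \cite[Proposition 2.2 and Theorem 2.3]{SU}: let $\Phi$ be real-analytic near a compact real-analytic submanifold of Euclidean space. Suppose a sequence on it satisfies $\Phi(V_{j+1})-\Phi(V_j)\le-a\|G_j\|\|V_{j+1}-V_j\|$ for some $a>0$, and $V_{j+1}=V_j$ whenever $G_j=0$. Then it converges.
\item[(b)] \cite[Theorem 2]{lee}: let $T$ be a $C^1$ self-map of a manifold whose differential is invertible everywhere. The initial points whose orbits converge to a fixed point at which the differential has an eigenvalue of modulus above $1$ form a null set.
\end{enumerate}
Write \eqref{eq:gd} as $V_{j+1}=T_t(V_j)$. The map is smooth in $(t,V)$, $T_0$ is the identity, and $T_t(V)=V-t\grad\Phi(V)+O(t^2\|\grad\Phi(V)\|_\F^2)$ uniformly. By compactness, for all small $t$, the differential of $T_t$ is invertible everywhere, and
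\[
\Phi(V_{j+1})\le\Phi(V_j)-\tfrac t2\|G_j\|_\F^2,\qquad\|V_{j+1}-V_j\|_\F\le2t\|G_j\|_\F .
\]
Thus $G_j\to0$. As $\Phi$ is a rational function, (a) shows that the iterates converge to a first-order point. There, the differential of $T_t$ is $I-t\,\mathrm{Hess}\,\Phi$. It has an eigenvalue above $1$ unless the point is second-order, so (b) finishes the proof.
\end{proof}

\subsection{Proofs in Section~\ref{sec:theory}}
The next lemma rotates the worst direction of $\cV$ toward $N$. It allows a perturbed shift matrix, so that it serves both Theorems~\ref{thm:align} and~\ref{thm:sample}.

\begin{lemma}
\label{lem:key}
Let $A\succ0$, let $b$ be arbitrary, and let $D\succeq0$ with $0<p<d$. Consider the objective built from $(A,b,D')$, where $D'$ is symmetric and $\|D'-D\|_\op\le\epsilon$. Suppose $s>0$. Let $v\in\cV$ and $z\in N$ be unit principal vectors for the angle $\theta(V)$, so that $Pz=cv$ and $\Pi v=cz$. Then $q=v^\top D'v\ge ms^2-\epsilon$, and:
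\begin{enumerate}
\item[(i)] at a first-order point with $\epsilon=0$, we have $\eta cq^2\le s\|\beta\|\|g\|$;
\item[(ii)] at a second-order point, we have $\eta(|q|-2\epsilon)(|q|+\epsilon)\le3s\kappa\rho^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The lower bound on $q$ holds because $\|(I-\Pi)v\|=s$. Apply Lemma~\ref{lem:rot} to $D'$ with $w=(z-cv)/s$, which is a unit vector orthogonal to $\cV$. Let $h=D'z$, $h_1=v^\top h$, and $h_2=w^\top h$. Then $h_1^2+h_2^2+\|Qh\|^2\le\|h\|^2\le\epsilon^2$. From $sD'w=h-cD'v$, we get
\[
s\,v^\top D'w=h_1-cq,\qquad s\,QD'w=Qh-cu,\qquad s^2\,w^\top D'w=sh_2-ch_1+c^2q .
\]
Substitution gives
\begin{align*}
sJ_1&=-c(q^2+\|u\|^2)+qh_1+u^\top Qh,\\
s^2J_2&=(3c^2-s^2)q^2+(c^2-s^2)\|u\|^2+q(sh_2-5ch_1)-2c\,u^\top Qh+2h_1^2+\|Qh\|^2 .
\end{align*}
When $h=0$, the first line and \eqref{eq:first} prove (i). For (ii), combine the two lines:
\begin{align*}
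s^2J_2+4cs\,J_1&=-q^2-(1+2c^2)\|u\|^2+q(sh_2-ch_1)+2c\,u^\top Qh+2h_1^2+\|Qh\|^2\\
&\le-q^2+\epsilon|q|+2\epsilon^2=-(|q|-2\epsilon)(|q|+\epsilon).
\end{align*}
Here we used $2c\,u^\top Qh\le2c^2\|u\|^2+\frac12\|Qh\|^2$. On the other hand, \eqref{eq:pyth}, \eqref{eq:first}, and \eqref{eq:second} give
\[
\eta(s^2J_2+4cs\,J_1)\ge-s^2\kappa\rho^2-2cs\sqrt\kappa\,\rho^2\ge-3s\kappa\rho^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:align}]
The number of nonzero angles is given by Proposition~\ref{prop:structure}. For the bounds, we may assume $s>0$. Take $\epsilon=0$ in Lemma~\ref{lem:key}, so that $q\ge ms^2$. Part (i) of the lemma gives
\begin{equation}
\label{eq:s3c}
\eta m^2s^3c\le\|\beta\|\|g\|,
\end{equation}
and \eqref{eq:pyth} proves (i). Part (ii) of the lemma gives $\eta q^2\le3\kappa\rho^2\sqrt{q/m}$. Therefore
\begin{equation}
\label{eq:qbound}
s^2\le q/m\le\sigma^2 ,
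\end{equation}
which proves (ii).
\end{proof}

The next two proofs concern a second-order point with $\ell\le p$. By Proposition~\ref{prop:structure}, $\|(I-\Pi)\beta\|=s\|\beta\|$, and if $s>0$, the vector $v$ in Lemma~\ref{lem:key} is $\pm\beta/\|\beta\|$. So \eqref{eq:qbound} holds with $q=q(\beta)$, and Lemma~\ref{lem:key}(i) becomes
\begin{equation}
\label{eq:nu}
c\,\nu\|\beta\|\le s\|g\| .
\end{equation}
Both statements are trivial if $s=0$, since then $q(\beta)=0$.

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Let $V$ be a second-order point. By Propositions~\ref{prop:reduction} and~\ref{prop:cert}, it suffices to prove $\nu<\lambda$.

\emph{Step 1: the angle.} Condition \eqref{eq:threshold} gives $\eta m^2\ge8\kappa\rho^2$. By Theorem~\ref{thm:align}(ii), $s^3\le3/8$, so $c\ge1/2$. Theorem~\ref{thm:align}(i) then gives $s^3\le1/8$, so $c^4\ge9/16$. Using it once more,
\[
\tan^3\theta=\frac{s^3c}{c^4}\le\frac{\sqrt\kappa\,\rho^2}{\eta m^2}\le\Big(\frac\zeta\kappa\Big)^{3/2}.
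\]
Hence $\tan^2\theta\le\zeta/\kappa$ and $c^{-4}\le(1+\zeta)^2$.

\emph{Step 2: the residual.} By \eqref{eq:stat}, $b=(A-\nu I)\beta+\mu D\beta$. Since $D\beta_0=0$, we have $\rho_0^2=\beta_0^\top b=\beta_0^\top(A-\nu I)\beta$. The Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:rho0}
\rho_0^2\le\|(A-\nu I)\beta\|_{A^{-1}}^2 .
\end{equation}
The right side is at most $\|\beta\|_A^2+\nu^2\|\beta\|^2/\lambda$. By \eqref{eq:nu} and Step 1, this is at most $\|\beta\|_A^2+\zeta\|g\|^2/L$. Now \eqref{eq:pyth} yields
\[
\frac{\|g\|^2}{L}\le\rho^2-\|\beta\|_A^2\le\rho_1^2+\frac{\zeta\|g\|^2}{L},\qquad\text{so}\qquad\|g\|^2\le\frac{L\rho_1^2}{1-\zeta}.
\]

\emph{Step 3: the certificate.} By \eqref{eq:nu}, \eqref{eq:s3c}, Steps 1 and 2, and \eqref{eq:threshold}, in this order,
\begin{equation}
\label{eq:nu3}
\nu^3\|\beta\|^2\le\frac{\|g\|^3\tan^3\theta}{\|\beta\|}\le\frac{\|g\|^4}{\eta m^2c^4}\le\Big(\frac{1+\zeta}{1-\zeta}\Big)^2\frac{L^2\rho_1^4}{\eta m^2}\le\frac{\lambda^3\rho_0^2}{L}.
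\end{equation}
Suppose $\nu\ge\lambda$. Every eigenvalue $a$ of $A$ then satisfies
\[
\frac{(a-\nu)^2}{a}<\frac{\max(a,\nu)^2}{a}\le\max\Big(L,\frac{\nu^2}{\lambda}\Big)\le\frac{L\nu^3}{\lambda^3}.
\]
As $\beta\ne0$, \eqref{eq:rho0} gives $\rho_0^2<L\nu^3\|\beta\|^2/\lambda^3$, which contradicts \eqref{eq:nu3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Let $e=\beta-\beta_0$, so that $Ae=g_0-g$. By \eqref{eq:stat}, $\Pi Ae=\nu\Pi\beta$. Also $(I-\Pi)e=(I-\Pi)\beta$. Therefore
\[
\|e\|_A^2=\beta^\top(I-\Pi)Ae+\nu\,e^\top\Pi\beta\le\|e\|_A\Big(\sqrt L\,s\|\beta\|+\frac{c\,\nu\|\beta\|}{\sqrt\lambda}\Big).
\]
By \eqref{eq:nu} and \eqref{eq:pyth}, $\|e\|_A\le s\sqrt\kappa\,(\|\beta\|_A+\|g\|_{A^{-1}})\le\sqrt{2\kappa}\,\rho\sigma$. By \eqref{eq:qbound}, $\|e\|_D^2=q\|\beta\|^2\le m\sigma^2\rho^2/\lambda$. The bound on the gap follows from \eqref{eq:gap} and the triangle inequality. The bound on $R_\cT$ follows from the triangle inequality in $L^2$, because $\|e\|_{\Sigma_\cT}^2\le\|e\|_A^2+\|e\|_D^2$.

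Now let $\rho_0,\rho_1>0$ and $\eta\to\infty$. We have shown that $\beta\to\beta_0\ne0$, $g\to g_0\ne0$, and $q\to0$. Put $y=(I-\Pi)\beta$. Projecting \eqref{eq:stat} onto $N^\perp$ gives $(I-\Pi)g=(D-qI)\mu y$. Since $D$ is invertible on $N^\perp$, we get $\mu y\to D^+g_0$. Consequently
\[
\mu^2q=\frac{\|\mu y\|_D^2}{\|\beta\|^2}\to\frac{\Gamma}{\|\beta_0\|^2},\qquad\frac{\mu^3}{\eta}=\frac{\mu^2q}{\|\beta\|^2}\to\frac{\Gamma}{\|\beta_0\|^4}.
\]
It follows that
\begin{equation}
\label{eq:limits}
\eta^{1/3}y\to\Big(\frac{\|\beta_0\|^4}{\Gamma}\Big)^{1/3}D^+g_0,\qquad\eta\nu^3=(\mu^2q)^3\,\frac{\eta}{\mu^3}\to\frac{\Gamma^2}{\|\beta_0\|^2}.
\end{equation}
The two stated limits follow from $s=\|y\|/\|\beta\|$ and $\Gap(\beta)-\Gap(\beta_0)=\|y\|_D^2-2\langle Dy,\beta^\dagger\rangle$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
(i) Let $a=\sqrt{3\epsilon/m}$. We may assume $s>a$. Apply Lemma~\ref{lem:key} to $(\widehat A,\widehat b,\widehat D)$. Since $q\ge ms^2-\epsilon>2\epsilon$, it gives $\eta(ms^2-3\epsilon)ms^2\le3s\widehat\kappa\widehat\rho^{\,2}$. Hence
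\[
(s-a)^3\le s(s^2-a^2)\le\frac{3\widehat\kappa\widehat\rho^{\,2}}{\eta m^2}.
\]

(ii) By Weyl's inequality, $\widehat D$ has $p$ eigenvalues of modulus at most $\epsilon$, and the others have modulus at least $m-\epsilon>\max(\omega,m/2)$. So $\widetilde D\succeq0$ has a $p$-dimensional kernel, with projector $\widetilde\Pi$, and its positive eigenvalues exceed $m/2$. For a unit $z\in N$,
\[
\tfrac m2\|(I-\widetilde\Pi)z\|\le\|\widehat Dz\|\le\epsilon .
\]
The two projectors have equal rank, so $\|\widetilde\Pi-\Pi\|_\op\le2\epsilon/m$. The bound \eqref{eq:qbound}, whose proof does not use $b\neq0$, shows that the largest angle between $\cV$ and $\ker\widetilde D$ has sine at most $(12\widehat\kappa\widehat\rho^{\,2}/(\eta m^2))^{1/3}$. Both $\|(I-\Pi)P\|_\op$ and $\|(I-P)\Pi\|_\op$ are $1$-Lipschitz in $\Pi$, which proves (ii).

For bounded data, the matrix Bernstein inequality \cite[Theorem 1.6.2 and Section 1.6.3]{tropp} gives
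\[
\Pr\big(\|\widehat\Sigma_\cE-\Sigma_\cE\|_\op\ge t\big)\le2d\exp\Big(-\frac{nt^2/2}{M^4+2M^2t/3}\Big).
\]
At $t=\epsilon_n/2\le3M^2$, the right side is at most $\delta/2$. Outside these two events, $\|\widehat D-D\|_\op\le\epsilon_n$ and $\|\widehat A-A\|_\op\le\lambda/2$. So $\widehat A\succ0$ and $\widehat\kappa\le3\kappa$. Finally, the minimal empirical ridge risk is $\frac1n\sum_iy_i^2-\widehat\rho^{\,2}\ge0$, so $\widehat\rho^{\,2}\le M^2$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:examples}}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
For fixed $\zeta$, the first term of \eqref{eq:threshold} dominates as $\kappa\to\infty$. Letting $\zeta\to0$ afterwards gives the upper bound.

For the lower bound, fix $\chi\in(0,1)$ and let $\eta=\chi\kappa^3\rho_1^4/(m^2\rho_0^2)$. Let $N$ be spanned by $e_1,\dots,e_p$. For small $\xi\ge0$, set
\[
A=I-(1-\kappa^{-1})e_1e_1^\top,\qquad D=m(I-\Pi),\qquad b_\xi=\xi e_1+\sqrt{\rho_0^2-\kappa\xi^2}\;e_2+\rho_1e_d .
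\]
This instance has the prescribed parameters. Let $\psi_\xi$ be its reduced objective. Since $f\le\psi_0$ and $\min\psi_0\le-\rho_0^2/2<0$, the set $K$ of minimizers of $\psi_0$ is a nonempty compact subset of $\R^d\setminus\{0\}$. It is symmetric under reflection of the first coordinate.

We claim that $K$ misses $e_1^\perp$ when $\kappa$ is large. A point $\beta\in K\cap e_1^\perp$ would minimize the reduced objective of the instance restricted to $e_1^\perp$. That instance does not depend on $\kappa$, and it has $A=I$, $\beta_0=\rho_0e_2$, and $\Gamma=\rho_1^2/m$. If such points existed along a sequence $\kappa\to\infty$, then Proposition~\ref{prop:reduction} with $\ell=1$ and \eqref{eq:limits} would give $\eta\nu^3\to\rho_1^4/(m^2\rho_0^2)$. That is, $\kappa\nu\to\chi^{-1/3}>1$. But
\[
\psi_0(\beta+te_1)=f(\beta)+\frac{t^2}{2\kappa}+\frac\eta4\Big(\frac{\beta^\top D\beta}{\|\beta\|^2+t^2}\Big)^2=\psi_0(\beta)+\frac12\Big(\frac1\kappa-\nu\Big)t^2+O(t^4),
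\]
which contradicts minimality.

Fix such a large $\kappa$. Choose a bounded open neighborhood $\Omega$ of $K\cap\{x_1<0\}$ whose closure lies in $\{x_1<0\}$. The minimum of $\psi_0$ on $\partial\Omega$ is strictly larger than $\min\psi_0$, and $\psi_\xi\to\psi_0$ uniformly on $\overline\Omega$. So for small $\xi>0$, the function $\psi_\xi$ has a local minimizer $x\in\Omega$. Reflecting its first coordinate lowers $\psi_\xi$ by $2\xi|x_1|>0$. By Proposition~\ref{prop:reduction}, $\Phi$ has a local minimizer that is not global. As $\chi<1$ was arbitrary, the lower bound follows.

It remains to realize the instance. Replacing $(A,b)$ by $(tA,\sqrt t\,b)$ changes neither $\Phi$ nor $\kappa,\rho_0,\rho_1$, so we may assume $A\succ(\upsilon+\tau^2)I$. Let $\Theta$ and $\Delta$ be orthonormal bases of $N$ and $N^\perp$. Take $\E[ZZ^\top]$ and $\Lambda_\cS$ to be the corresponding diagonal blocks of $A-(\upsilon+\tau^2)I$, and let $\Lambda_\cT=\Lambda_\cS+mI$. For any $\gamma$, solve $b=\Sigma_\cS\beta^\star+\Delta\Lambda_\cS\gamma$ for $\beta^\star$.
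\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slow}]
Let $H=\widehat D-D$. By the central limit theorem, $\sqrt n\,H$ is tight, and $\sqrt n\,z^\top Hz$ has a nondegenerate centered Gaussian limit. With the law of large numbers, we can therefore choose $a,C>0$ and a sequence $\xi_n\to0$ such that, for large $n$, the event
\[
z^\top Hz\le-an^{-1/2},\qquad\|H\|_\op\le Cn^{-1/2},\qquad\|\widehat A-A\|_\op+\|\widehat b-b\|\le\xi_n
\]
has probability at least $1/3$. Let $c_0^2=ma/(6\|D\|_\op^2)$. On this event, suppose that $V$ is a second-order point for some $\eta$, with $s\le c_0n^{-1/4}$. All error terms below are uniform in the sample, $\eta$, and $V$.

Since $\ell=p$, we have $\|P-\Pi\|_\op=s$. Hence
\[
\|\widehat DP\|_\op\le(c_0\|D\|_\op+o(1))\,n^{-1/4},\qquad\|P\widehat DP\|_\op=O(n^{-1/2}).
\]
Apply Lemma~\ref{lem:rot} to the plug-in objective, with $v=Pz/\|Pz\|=z+o(1)$ and any unit $w\perp\cV$. We have
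\[
q\le(c_0^2\|D\|_\op-a+o(1))\,n^{-1/2}<0,\qquad w^\top\widehat Dw\ge m-o(1).
\]
Using $m\le\|D\|_\op$, it follows that
\[
J_2\le2\|P\widehat Dw\|^2+q\,w^\top\widehat Dw\le\big(3c_0^2\|D\|_\op^2-ma+o(1)\big)n^{-1/2}=-\big(\tfrac12ma-o(1)\big)n^{-1/2}.
\]
So \eqref{eq:second} forces $\eta=O(n^{1/2})$. By \eqref{eq:first}, the empirical predictor and residual then satisfy
\[
\|\widehat\beta\|\|\widehat g\|\le\eta\,\|\widehat DP\|_\op\|P\widehat DP\|_\op=O(n^{-1/4}).
\]
However, $(\widehat A,\widehat b,P)\to(A,b,\Pi)$, so the left side tends to $\|\beta_0\|\|g_0\|>0$. This is a contradiction for all large $n$.
\end{proof}

\end{document}
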